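# Resolvent Criteria for the Solvability of Neutral Stochastic Integro-Differential Equations Driven by Fractional Brownian Motion with Hurst Parameter Less than 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a neutral integro-differential equation in a Hilbert space, driven by an additive trace-class fractional Brownian motion with $H<1/2$. The drift is Lipschitz, the neutral term is a strict contraction, and the memory kernel is absolutely continuous. We ask which generators $A$ give a mild solution for every noise coefficient that is Hölder of order greater than $1/2-H$ in time, with no regularity in space. The bound $\|(\omega+i\xi-A)^{-1}\|=O(|\xi|^{2H-1})$ is necessary, and it is sufficient for quasi-contractive semigroups. For general semigroups it is not sufficient, and we find the sharp power of $\log\log|\xi|$ that makes it so. If $A$ is unbounded and the linear system is exactly controllable through a bounded operator, the noise needs exactly $1/2-H$ orders of regularity in the real interpolation scale of $A$.

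## 1. Introduction

Evolution equations with memory and delay occur in heat conduction, viscoelasticity and control. When they are forced by a fractional Brownian motion, any study of their solutions begins with the existence of the stochastic convolution. For a trace-class noise with $H\ge 1/2$ this is automatic. For $H<1/2$ the integrand must have $1/2-H$ derivatives in time, which the orbits of a semigroup need not have.

Two remedies are used in the literature. The first is parabolic smoothing. Tindel et al. (2003) treated self-adjoint generators, Pasik-Duncan et al. (2006) and Brzeźniak et al. (2012) treated analytic semigroups, and Boufoussi and Hajji (2017) studied neutral equations in the analytic setting. The second is to smooth the noise. Boufoussi and Mouchtabih (2018) allowed an arbitrary generator $A$ and a memory term in their study of controllability, and took the noise in $D(A)$. For a given semigroup and a given coefficient, Čoupek et al. (2022) characterized existence by a fractional Sobolev condition on the integrand. To our knowledge, it has not been asked which generators and which memory kernels need no smoothing of the noise at all.

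We study this question for the system of Boufoussi and Mouchtabih (2018). Writing $y(t)=x(t)+g(t,x(t-r(t)))$, it is

$$
\begin{cases}
dy(t)=\Big[Ay(t)+\displaystyle\int_0^tB(t-s)y(s)\,ds+Lu(t)+f(t,x(t-\rho(t)))\Big]dt+\sigma(t)\,dB^H(t),&0\le t\le T,\\[1mm]
x(t)=\varphi(t),&-\tau\le t\le0.
\end{cases}\tag{1}
$$

Here $A$ generates a $C_0$-semigroup on a Hilbert space $X$, each $B(t)$ maps $D(A)$ into $X$, the operator $L:U\to X$ is bounded, and the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous.

Call (1) *solvable* if it has a mean-square continuous mild solution for every $Q$-Hilbert–Schmidt coefficient $\sigma$ that is Hölder of order greater than $1/2-H$. Put $m(\xi)=\|(\omega+i\xi-A)^{-1}\|$ for a large $\omega$, and $\kappa=\limsup_{t\downarrow0}\|e^{tA}\|$. Under hypotheses $(\mathcal H.1)$–$(\mathcal H.4)$ below, solvability depends only on $A$ and $H$, and we prove the following.

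- Solvability implies $m(\xi)=O(|\xi|^{2H-1})$. The converse holds for quasi-contractive semigroups.
- For any semigroup, $m(\xi)=O(|\xi|^{2H-1}(\log\log|\xi|)^{-a})$ implies solvability if $a>\frac2\pi\arccos\frac1\kappa$. For every $\kappa\ge1$ there is a counterexample with $a=\frac2\pi\arccos\frac1\kappa$.
- For noise in $(X,D(A))_{\eta,2}$ with $0<\eta\le1/2-H$, the exact condition is $m(\xi)=O(|\xi|^{2H-1+2\eta})$, for every semigroup. If $A$ is unbounded and the controllability operator is onto, it holds only for $\eta=1/2-H$.

Polynomial decay of $m$ characterizes the semigroups of Crandall and Pazy (1969). The closest deterministic result is that of Wakaiki (2024). On a Hilbert space it makes our necessary condition equivalent to $\|(\omega-A)^{1/2-H}e^{tA}\|=O(t^{-1/2})$ as $t\downarrow0$. That bound just fails to be square integrable, so it gives solvability only after a loss in the power of $|\xi|$. Our main work is at the endpoint. The analogous endpoint for large times was proved for multiplication semigroups, and left open in general, by Wakaiki (2022). The special role of contractions is reminiscent of the result of Le Merdy (2003) on admissibility for analytic semigroups.

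Section 2 contains the facts we need on Wiener integrals and resolvent operators, together with four deterministic lemmas. The criteria are stated and proved in Section 3. Section 4 treats a Kolmogorov equation with memory, which is solvable exactly when $H\ge1/6$.

## 2. Preliminaries

Throughout, $0<H<1/2$ and $\alpha=1/2-H$. The spaces $X\neq\{0\}$, $Y$ and $U$ are real separable Hilbert spaces. We complexify them when Fourier transforms or resolvents occur. The constant $C$ may change from line to line.

For a Hilbert space $E$, let $\mathbb H^\alpha$ be the space of $\phi\in L^2(\mathbb R;E)$ such that

$$
[\phi]^2:=\int_0^\infty\|\phi(\cdot+h)-\phi\|_{L^2}^2\,\frac{dh}{h^{1+2\alpha}}=c_\alpha\int_{\mathbb R}|\xi|^{2\alpha}\|\hat\phi(\xi)\|^2d\xi<\infty, \tag{2}
$$

with squared norm $\|\phi\|_{L^2}^2+[\phi]^2$. Since $\alpha<1/2$, multiplication by the indicator of a half-line is bounded on $\mathbb H^\alpha$ (Lions and Magenes, 1972, Chapter 1, §11). By translation invariance and density of test functions, $t\mapsto1_{[0,t]}\phi$ is then continuous in $\mathbb H^\alpha$ for each $\phi\in\mathbb H^\alpha$.

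Let $Q\ne0$ be a nonnegative trace-class operator on $Y$ with orthonormal eigenbasis $(e_n)$, numbered so that $Qe_1\neq0$. Put $B^H=\sum_nQ^{1/2}e_n\beta_n^H$, where the $\beta_n^H$ are independent real fractional Brownian motions. The space $\mathcal L_2^0(Y,E)$ consists of the operators $\psi$ with $\sum_n\|\psi Q^{1/2}e_n\|_E^2<\infty$. We identify $\psi$ with the sequence $(\psi Q^{1/2}e_n)\in\ell^2(E)$, on which operators of $E$ act coordinatewise.

A real function in $L^2(0,T)$ is Wiener integrable with respect to $\beta_1^H$ if and only if its extension by zero lies in $\mathbb H^\alpha$. The variance of the integral is then a constant multiple of (2) (Jolis, 2007, Theorem 3.3; Čoupek et al., 2022, Proposition 2.6). Summing over coordinates, a square integrable $\phi:[0,T]\to\mathcal L_2^0(Y,X)$ is integrable with respect to $B^H$ if and only if $\phi1_{[0,T]}\in\mathbb H^\alpha$, and then

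$$
\mathbb E\Big\|\int_0^T\phi\,dB^H\Big\|^2=c_H[\phi1_{[0,T]}]^2. \tag{3}
$$

We turn to resolvent operators. The graph norm of $D(A)$ is denoted by $\|\cdot\|_A$.

**Definition 1** (Grimmer, 1982). A resolvent operator is a strongly continuous family $(R(t))_{t\ge0}\subset\mathcal L(X)$ with $R(0)=I$ such that, for $x\in D(A)$, the function $R(\cdot)x$ belongs to $C^1([0,\infty);X)\cap C([0,\infty);D(A))$ and

$$
R'(t)x=AR(t)x+\int_0^tB(t-s)R(s)x\,ds=R(t)Ax+\int_0^tR(t-s)B(s)x\,ds. \tag{4}
$$

We make the following hypotheses.

- $(\mathcal H.1)$ $A$ generates a $C_0$-semigroup $(e^{tA})$ on $X$.
- $(\mathcal H.2)$ $B(t)\in\mathcal L(D(A),X)$ for $t\geq0$. For $y\in D(A)$, the function $B(\cdot)y$ lies in $W^{1,1}_{\rm loc}([0,\infty);X)$ and $\|\frac d{dt}B(t)y\|\le c(t)\|y\|_A$, where $c$ is a fixed locally integrable function.

**Theorem 2** (Desch et al., 1984). *Under $(\mathcal H.1)$ and $(\mathcal H.2)$ there is exactly one resolvent operator.*

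Choose $\omega\in\mathbb R$ and $M\ge1$ such that

$$
A_0=A-\omega,\qquad S(t)=e^{tA_0},\qquad\|S(t)\|\le Me^{-t}.
$$

Any $M>\kappa=\limsup_{t\downarrow0}\|e^{tA}\|$ can be obtained by enlarging $\omega$. The semigroup is *quasi-contractive* if $M=1$ can be obtained. Put

$$
G(\lambda)=(\lambda-A_0)^{-1},\qquad m(\xi)=\|G(i\xi)\|.
$$

The function $m$ is even and bounded. By the resolvent identity, its order of magnitude does not depend on $\omega$.

Set $X_0=X$, and $X_\eta=(X,D(A))_{\eta,2}$ for $0<\eta<1$. With $K(h,x)=\inf_{y\in D(A)}(\|x-y\|+h\|y\|_A)$, we have (Lunardi, 2018)

$$
\|x\|_\eta^2:=\|x\|^2+\int_0^\infty\|S(h)x-x\|^2\frac{dh}{h^{1+2\eta}}\asymp\sum_{k\ge0}2^{2k\eta}K(2^{-k},x)^2,\qquad\|x\|_\eta\le C\|x\|^{1-\eta}\|x\|_A^\eta. \tag{5}
$$

Our first lemma is a comparison formula of the kind used by Desch et al. (1984).

**Lemma 3.** *Under $(\mathcal H.1)$ and $(\mathcal H.2)$ there are strongly continuous $P_1,P_2:[0,\infty)\to\mathcal L(X)$ such that*

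$$
R(t)x=S(t)x+\int_0^tP_1(t-s)S(s)x\,ds-\int_0^tP_2(s)x\,ds,\qquad x\in X. \tag{6}
$$

*Moreover, $\int_0^tR(s)x\,ds\in D(A)$ for every $x\in X$.*

**Proof.** Let $P(t)x=\int_0^tR(t-s)B(s)A_0^{-1}x\,ds$. By $(\mathcal H.2)$ and Fubini's theorem, $P(t)x=\int_0^tP_2(s)x\,ds$, where

$$
P_2(t)x=R(t)B(0)A_0^{-1}x+\int_0^tR(t-s)\frac d{ds}\big[B(s)A_0^{-1}x\big]ds
$$

is a strongly continuous family of bounded operators. For $x\in D(A)$, the second equation in (4) gives

$$
\frac d{ds}R(t-s)S(s)x=-\omega R(t-s)S(s)x-P(t-s)\frac d{ds}\big(S(s)x-x\big).
$$

Integrate over $[0,t]$, and integrate the last term by parts. This gives (6) with $P_1=\omega R+P_2$, and the identity extends to $X$ by density.

Next let $J(t)x=\int_0^tR(s)x\,ds$. For $x\in D(A)$, integrating the first equation in (4) gives

$$
AJ(t)x=R(t)x-x-\int_0^tB(t-s)J(s)x\,ds.
$$

By Gronwall's lemma, $\|J(t)x\|_A\le C\|x\|$ on bounded intervals. Since $A$ is closed and densely defined, $J(t)X\subset D(A)$. ∎

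**Lemma 4.** *For $\delta>0$ and $x\in X$,*

$$
\int_{\mathbb R}\|G(\delta+i\xi)x\|^2d\xi\le\frac{\pi M^2}{\delta}\|x\|^2. \tag{7}
$$

*If $m\le\mu$ on a measurable set $J$, then*

$$
\int_J\|G(i\xi)x\|^2d\xi\le4\pi M^2\mu\|x\|^2. \tag{8}
$$

**Proof.** The first bound is Plancherel's theorem for $e^{-\delta t}S(t)x1_{\{t>0\}}$. The second follows from it and from $G(i\xi)=(I+\delta G(i\xi))G(\delta+i\xi)$ with $\delta=1/\mu$. ∎

Estimates like the next one, with some $p>1$, go back to Gurarii and Gurarii (1971) and James (1972). We need an explicit exponent and include a proof, without claiming novelty for it. The proof uses two published facts.

- The operator-norm distance from a square matrix $(a_{ij})$ to the upper triangular matrices is the largest norm of its corners $(a_{ij})_{i>k\ge j}$ (Arveson, 1975).
- If $\psi$ is holomorphic near the numerical range of a matrix $\Gamma$, then $\|\psi(\Gamma)\|$ is at most $1+\sqrt2$ times the maximum of $|\psi|$ on that range (Crouzeix and Palencia, 2017).

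**Lemma 5.** *Let $0<\theta<\pi/2$ and $1/p=1/2+\theta/\pi$. Suppose that vectors $z_1,\dots,z_N$ of a complex Hilbert space satisfy*

$$
\Big\|\sum_{n\le k}c_nz_n\Big\|\le\frac1{\cos\theta}\Big\|\sum_{n\le N}c_nz_n\Big\|\qquad(k\le N,\ c\in\mathbb C^N).
$$

*Then $\|\sum z_n\|\le C_\theta(\sum\|z_n\|^p)^{1/p}$.*

**Proof.** Discard the zero vectors. The others form a basis of their span $E$. Let $E_k$ and $E^k$ be spanned by the $z_n$ with $n\le k$ and with $n>k$, respectively. By hypothesis, the orthogonal projection onto $E^k$ has norm at most $\sin\theta$ on $E_k$.

Write the identity of $E$ as a matrix, using orthonormal bases adapted to the chain $(E_k)$ in the domain and to the chain $(E\ominus E^k)$ in the range. Arveson's formula gives an operator $F$ with $\|F-I\|\le\sin\theta$ and $FE_k\perp E^k$ for all $k$.

Put $d_n=\|z_n\|^{p/2}$ and $\Gamma_{ij}=\langle Fz_j,z_i\rangle/(d_id_j)$. The matrix $\Gamma$ is triangular, and its numerical range lies in $\Sigma=\{\zeta\ne0:|\arg\zeta|\le\theta\}$. Let $\nu=\pi/(2\theta)>1$, so that $(2-p)\nu=p$. The numbers $w_n=\Gamma_{nn}^\nu$ are nonzero, have nonnegative real part, and satisfy

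$$
\Lambda:=\sum|w_n|\le2^\nu\sum\|z_n\|^p.
$$

Consider

$$
\psi(\zeta)=\prod_n\frac{\zeta^\nu-w_n}{\zeta^\nu+\overline{w_n}+|w_n|}.
$$

On $\Sigma$ each factor has modulus at most $1$. If $|\zeta|^\nu\ge4\Lambda$, the $n$th factor differs from $1$ by at most $6|w_n||\zeta|^{-\nu}$, so $|1-\psi(\zeta)|\le6\Lambda|\zeta|^{-\nu}$. Hence $|\zeta(1-\psi(\zeta))|\le8\Lambda^{1/\nu}$ on all of $\Sigma$.

The Cayley–Hamilton theorem gives $\psi(\Gamma)=0$. Therefore $\|\Gamma\|=\|\Gamma(I-\psi(\Gamma))\|\le8(1+\sqrt2)\Lambda^{1/\nu}$, and

$$
(1-\sin\theta)\Big\|\sum z_n\Big\|^2\le\operatorname{Re}\langle\Gamma d,d\rangle\le C\Big(\sum\|z_n\|^p\Big)^{1+1/\nu}.
$$

Since $1+1/\nu=2/p$, this is the claim. ∎

**Lemma 6.** *Let $\lambda_{n+1}\ge2\lambda_n>0$ for $n\geq0$, and put $V_n=\lambda_nG(\lambda_n)$ and $D_n=V_{n+1}-V_n$. Then*

$$
\sum_n\|D_nx\|^q\le C\|x\|^q,\qquad x\in X,
$$

*holds with $q=2$ if $M=1$. In general it holds for every $q\in(2,\infty)$ with $1-\frac2q>\frac2\pi\arccos\frac1M$.*

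**Proof.** Suppose that $M=1$, and put $x_n=x-V_nx$. Then $x_n=x_{n+1}+D_nx$ and

$$
A_0D_nx=\lambda_nD_nx-(\lambda_{n+1}-\lambda_n)x_{n+1}.
$$

Since $A_0$ is dissipative, $\operatorname{Re}\langle x_{n+1},D_nx\rangle\ge0$. Thus $\|D_nx\|^2\le\|x_n\|^2-\|x_{n+1}\|^2$, and the sum telescopes.

In the general case define $\theta$ by $1-2/q=2\theta/\pi$, so that $M':=1/\cos\theta>M$. We have $\|V_n\|\le M$ and

$$
(I-V_k)V_j=\frac{\lambda_j}{\lambda_k}V_k(I-V_j).
$$

It follows that $\|V_{k+1}D_n-1_{\{n\le k\}}D_n\|\le C2^{-|n-k|}$. All these operators commute. So for a finite sequence $(y_n)$ in $X$ and scalars $c_n$,

$$
\Big\|\sum_{n\le k}c_nD_n^*y_n\Big\|\le M\Big\|\sum_nc_nD_n^*y_n\Big\|+C\Big(\sum_n|c_n|^2\|y_n\|^2\Big)^{1/2}.
$$

The square of the right side is at most $M'^2\|\sum c_nD_n^*y_n\|^2+C'\sum|c_n|^2\|y_n\|^2$.

Let $t^2=C'/(M'^2-1)$, and let $(\delta_n)$ be the standard basis of $\ell^2$. The vectors $z_n=(D_n^*y_n,\,t\|y_n\|\delta_n)\in X\oplus\ell^2$ then satisfy the hypothesis of Lemma 5. Hence $\|\sum D_n^*y_n\|\le C(\sum\|y_n\|^p)^{1/p}$, where $1/p+1/q=1$. The result follows by duality. ∎

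## 3. Main Results

We fix $\gamma\in(\alpha,1]$, an initial function $\varphi\in C([-\tau,0];L^2(\Omega;X))$ and a control $u\in L^2(\Omega\times[0,T];U)$. The remaining hypotheses are as follows.

- $(\mathcal H.3)$ $f:[0,T]\times X\to X$ is continuous, and Lipschitz in its second variable with constant $C_f$.
- $(\mathcal H.4)$ $g:[0,T]\times X\to X$ is continuous, and Lipschitz in its second variable with constant $C_g<1$.
- $(\mathcal H.5)$ $\sigma\in C^\gamma([0,T];\mathcal L_2^0(Y,X))$.
- $(\mathcal H.6)$ The operator $Wv=\int_0^TR(T-s)Lv(s)\,ds$ maps $L^2(0,T;U)$ onto $X$.

Hypothesis $(\mathcal H.5)$ keeps only the time regularity assumed by Boufoussi and Mouchtabih (2018). Hypothesis $(\mathcal H.6)$ is their controllability assumption, and we use it only in Theorem 10(iii). We write

$$
Z_\sigma(t)=\int_0^tR(t-s)\sigma(s)\,dB^H(s).
$$

**Definition 7.** A mild solution of (1) is a process $x\in C([-\tau,T];L^2(\Omega;X))$ that equals $\varphi$ on $[-\tau,0]$ and such that, for every $t\in[0,T]$, the integral $Z_\sigma(t)$ exists and

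$$
\begin{aligned}
x(t)={}&R(t)\big[\varphi(0)+g(0,\varphi(-r(0)))\big]-g(t,x(t-r(t)))\\
&+\int_0^tR(t-s)\big[Lu(s)+f(s,x(s-\rho(s)))\big]ds+Z_\sigma(t).
\end{aligned}\tag{9}
$$

**Definition 8.** Let $0\le\eta\le\alpha$. System (1) is *$\eta$-solvable* if it has a mild solution for every $\sigma\in C^\gamma([0,T];\mathcal L_2^0(Y,X_\eta))$. It is *solvable* if it is $0$-solvable.

Our main result concerns noise without any spatial regularity.

**Theorem 9.** *Assume $(\mathcal H.1)$–$(\mathcal H.4)$.*

*(i) If (1) is solvable, then*

$$
m(\xi)=O\big(|\xi|^{2H-1}\big)\qquad(|\xi|\to\infty). \tag{10}
$$

*(ii) If $(e^{tA})$ is quasi-contractive for some equivalent Hilbert norm, then (10) implies that (1) is solvable.*

*(iii) For an arbitrary semigroup, (1) is solvable if*

$$
m(\xi)=O\big(|\xi|^{2H-1}(\log\log|\xi|)^{-a}\big) \tag{11}
$$

*for some $a>\frac2\pi\arccos\frac1\kappa$. In particular, $a=1$ always suffices.*

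*(iv) For every $H\in(0,1/2)$ and every prescribed $\kappa\ge1$, there is a semigroup on a separable Hilbert space that satisfies (11) with $a=\frac2\pi\arccos\frac1\kappa$ and for which (1) is not solvable. This holds for all $B,f,g$ satisfying $(\mathcal H.2)$–$(\mathcal H.4)$.*

The iterated logarithm disappears as soon as the noise has some regularity.

**Theorem 10.** *Assume $(\mathcal H.1)$–$(\mathcal H.4)$.*

*(i) For $0<\eta\le1/2-H$, system (1) is $\eta$-solvable if and only if $m(\xi)=O(|\xi|^{2H-1+2\eta})$.*

*(ii) If $\sigma$ satisfies $(\mathcal H.5)$ and belongs to $L^2(0,T;\mathcal L_2^0(Y,X_{1/2-H}))$, then (1) has a unique mild solution.*

*(iii) If $(\mathcal H.6)$ holds and $A$ is unbounded, then (1) is not $\eta$-solvable for any $0\le\eta<1/2-H$.*

Boufoussi and Mouchtabih (2018) use their conditions involving $D(A)$ only to obtain the existence and mean-square continuity of $Z_\sigma$. By (ii), the space $D(A)$ can be replaced there by $X_{1/2-H}$. By (iii), this index cannot be lowered for any unbounded generator that satisfies their controllability assumption.

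Both proofs start from the following reduction. It also shows that when solvability fails, it fails for a constant one-dimensional noise and at every positive time.

**Lemma 11.** *Assume $(\mathcal H.1)$–$(\mathcal H.4)$ and let $0\le\eta\le\alpha$. The following are equivalent.*

*(a) System (1) is $\eta$-solvable.*

*(b) For each $x\in X_\eta$, the integral $\int_0^tR(t-s)x\,d\beta_1^H(s)$ exists for some $t>0$.*

*(c) There is a constant $C$ such that*

$$
\int_{\mathbb R}|\xi|^{2\alpha}\|G(i\xi)x\|^2d\xi\le C\|x\|_\eta^2,\qquad x\in X_\eta. \tag{12}
$$

**Proof.** In the first three steps, $\sigma$ is any coefficient satisfying $(\mathcal H.5)$.

**Step 1. The nonlinear terms.** For $x\in C([-\tau,T];L^2(\Omega;X))$, every term of (9) other than $Z_\sigma$ is mean-square continuous. So a mild solution can exist only if $Z_\sigma$ exists and is mean-square continuous.

Conversely, if $Z_\sigma$ has these properties, the right side of (9) defines a self-map of the set of such $x$ that equal $\varphi$ on $[-\tau,0]$. For the norm $\sup_te^{-kt}\|x(t)\|_{L^2(\Omega;X)}$, its Lipschitz constant is at most $C_g+k^{-1}C_f\sup_{t\le T}\|R(t)\|$. This is less than $1$ for large $k$, so there is a unique mild solution.

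**Step 2. A continuity test.** For $F\in\{R,S,I\}$, put $\Phi^F_t(s)=F(t-s)\sigma(s)1_{[0,t]}(s)$. Each map $t\mapsto\Phi_t^F$ is continuous into $L^2$. By (3) and Step 1, a mild solution exists if and only if $\Phi^R\in C([0,T];\mathbb H^\alpha)$.

For $F=S$ or $F=I$, and $h\le s\le t$,

$$
\Phi^F_t(s-h)-\Phi^F_t(s)=F(t-s+h)\big(\sigma(s-h)-\sigma(s)\big)+(F(h)-I)F(t-s)\sigma(s).
$$

The other values of $s$ at which the left side is nonzero have measure at most $2h$. Hence

$$
\|\Phi^F_t(\cdot-h)-\Phi^F_t\|_{L^2}^2\le C(h+h^{2\gamma})+2\int_0^t\|(F(h)-I)F(s)\sigma(t-s)\|^2ds.
$$

A family that is continuous in $L^2$ is continuous in $\mathbb H^\alpha$ if the contribution of $0<h<\delta$ to (2) tends to zero uniformly as $\delta\downarrow0$. Since $2\alpha<\min(1,2\gamma)$, we get $\Phi^I\in C([0,T];\mathbb H^\alpha)$. We also get $\Phi^S\in C([0,T];\mathbb H^\alpha)$ provided that

$$
\lim_{\delta\downarrow0}\ \sup_{t\le T}\int_0^t|S(s)\sigma(t-s)|_\delta^2\,ds=0,\qquad\text{where } |\psi|_\delta^2=\int_0^\delta\|S(h)\psi-\psi\|^2\frac{dh}{h^{1+2\alpha}}. \tag{13}
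$$

**Step 3. The memory.** By (6),

$$
\Phi_t^R=\Phi_t^S+\int_0^tP_1(t-v)\Phi_v^S\,dv-\int_0^tP_2(t-v)\Phi_v^I\,dv.
$$

By dominated convergence, $P_1$ and $P_2$ act as strongly continuous families on both $L^2$ and $\mathbb H^\alpha$. Thus continuity of $\Phi^S$ in $\mathbb H^\alpha$ implies that of $\Phi^R$. Conversely, the identity is a Volterra equation of the second kind for $\Phi^S$. It is uniquely solvable both in $C([0,T];\mathbb H^\alpha)$ and in $C([0,T];L^2)$. We conclude that

$$
\text{(1) has a mild solution}\iff\Phi^S\in C([0,T];\mathbb H^\alpha). \tag{14}
$$

**Step 4. (a) ⇒ (b) ⇒ (c).** For the first implication, take the constant coefficient $\sigma=(x,0,0,\dots)$.

Now let the integral in (b) exist at time $t_0$, so that $R(\cdot)x1_{[0,t_0]}\in\mathbb H^\alpha$. Truncations and translations are strongly continuous on $\mathbb H^\alpha$. Hence, for the same $\sigma$, we have $\Phi^R\in C([0,t_0];\mathbb H^\alpha)$. Step 3 with $T=t_0$ gives $\phi:=S(\cdot)x1_{[0,t_0]}\in\mathbb H^\alpha$. Therefore

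$$
S(\cdot)x1_{[0,\infty)}=\sum_{k\ge0}S(kt_0)\phi(\cdot-kt_0)
$$

converges absolutely in $\mathbb H^\alpha$. Its Fourier transform is $G(i\xi)x$, so (12) follows from the closed graph theorem.

**Step 5. (c) ⇒ (a).** By (2), (5) and (12),

$$
\int_0^\infty\|S(s)x\|_\alpha^2ds\le C\|x\|_\eta^2.
$$

Since $\|S(s)x\|_\alpha\le M\|S(v)x\|_\alpha$ for $v\le s$, averaging over $v$ gives $\|S(s)x\|_\alpha\le Cs^{-1/2}\|x\|_\eta$, as in Zwart (2012). Both bounds extend to $\ell^2(X_\eta)$.

Let $\sigma\in C^\gamma([0,T];\mathcal L_2^0(Y,X_\eta))$. For $s,t\in[0,T]$ put

$$
\Psi_t(s)=S(s)\sigma((t-s)^+)=S(s)\sigma(t)+S(s)\big[\sigma((t-s)^+)-\sigma(t)\big].
$$

The first term is continuous in $t$ with values in $L^2(0,T;\ell^2(X_\alpha))$. So is the second, because it is continuous in $t$ for each $s>0$ and is dominated by $Cs^{\gamma-1/2}$.

The functions $t\mapsto\int_0^T|\Psi_t(s)|_\delta^2ds$ are therefore continuous, and they decrease to $0$ as $\delta\downarrow0$. Dini's theorem gives (13), and (14) gives (a). ∎

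**Proof of Theorem 9.** We use five steps.

**Step 1. Necessity.** We prove, for every $\eta\in[0,\alpha]$, that (12) implies

$$
m(\xi)=O(|\xi|^{2\eta-2\alpha}). \tag{15}
$$

Fix $\xi\ge1$, write $m=m(\xi)$, and choose a unit vector $x$ with $\|G(i\xi)x\|\ge m/2$. By (5), the vector $y=\xi G(\xi)x$ satisfies $\|y\|_\eta\le C\xi^\eta$.

For $\zeta\in[\xi,\xi+1/m]$, the resolvent identity gives $\|G(i\xi)y\|\le2\|G(i\zeta)y\|$. Integrating over this interval and using (12), we obtain

$$
\frac{\xi^{2\alpha}}{4m}\|G(i\xi)y\|^2\le C\xi^{2\eta}.
$$

On the other hand, $G(i\xi)x=G(\xi)x+(1-i)G(i\xi)y$. Hence $m/2\le M/\xi+C\xi^{\eta-\alpha}\sqrt m$. As $2\alpha<1$, this yields (15). The case $\eta=0$ is (i).

**Step 2. An estimate on long frequency bands.** Assume (11) with some $a\ge0$. Inequality (8) bounds each dyadic piece of (12), but these bounds are not summable. We show that the same bound holds on much longer bands.

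Fix $\nu$ with $1<\nu<1/(2\alpha)$. Choose $\lambda_0\ge16$ with $\lambda_0^{\nu-1}\ge2$, and set

$$
\lambda_{n+1}=\lambda_n^\nu,\qquad J_n=\{\lambda_n\le|\xi|<\lambda_{n+1}\},\qquad I_n(x)=\int_{J_n}|\xi|^{2\alpha}\|G(i\xi)x\|^2d\xi.
$$

For $n\ge1$ we have $m(\xi)\le Cn^{-a}|\xi|^{-2\alpha}$ on $J_n$. We claim that

$$
I_n(x)\le Cn^{-a}\|x\|^2,\qquad n\ge1. \tag{16}
$$

Write $\lambda=\lambda_n$. Let $J$ be one of the disjoint intervals $\pm[j\lambda,(j+1)\lambda)$, $j\ge1$. For $\xi,\zeta\in J$ and $y=G(\lambda+i\zeta)x$,

$$
G(i\xi)x=y+(\lambda+i\zeta-i\xi)G(i\xi)y,
$$

so that

$$
\|G(i\xi)x\|^2\le2\|y\|^2+4\lambda^2\|G(i\xi)y\|^2.
$$

On $J\cap J_n$ we have $|\xi|\le\min(2j\lambda,\lambda_{n+1})$ and $m\le Cn^{-a}(j\lambda)^{-2\alpha}$. Applying (8) to $y$ gives

$$
\int_{J\cap J_n}|\xi|^{2\alpha}\|G(i\xi)x\|^2d\xi\le C\big(\lambda\,\lambda_{n+1}^{2\alpha}+\lambda^2n^{-a}\big)\|G(\lambda+i\zeta)x\|^2.
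$$

Average over $\zeta\in J$, sum over all $J$, and apply (7) with $\delta=\lambda$. The result is

$$
I_n(x)\le C\big(\lambda_n^{2\alpha\nu-1}+n^{-a}\big)\|x\|^2.
$$

Since $2\alpha\nu<1$ and $\lambda_n\geq2^n$, this proves (16).

**Step 3. Localization of $x$.** Let $V_n$ and $D_n$ be as in Lemma 6, and fix an integer $d$ with $\nu^{d-1}\ge3$. For $n\ge1$ write

$$
x=y+\sum_{k=n-1}^{n+d-1}D_kx+z,\qquad y=V_{n-1}x,\quad z=(I-V_{n+d})x.
$$

We have $\|y\|\le M\|x\|$, $\|A_0y\|\le C\lambda_{n-1}\|x\|$ and

$$
G(i\xi)y=\frac{y+G(i\xi)A_0y}{i\xi}. \tag{17}
$$

Applying (16) to $A_0y$, we get

$$
I_n(y)\le C\big(\lambda_n^{2\alpha-1}+(\lambda_{n-1}/\lambda_n)^2\big)\|x\|^2.
$$

Next, $z=-A_0G(\lambda_{n+d})x$, and $\|A_0G(i\xi)\|\le C|\xi|$ on $J_n$. Hence

$$
I_n(z)\le C\lambda_{n+1}^4\lambda_{n+d}^{-2}\|x\|^2\le C\lambda_{n+1}^{-2}\|x\|^2.
$$

Both bounds are summable in $n$, because $\lambda_{n-1}/\lambda_n=\lambda_{n-1}^{1-\nu}$. We apply (16) to each $D_kx$, and use the boundedness of $m$ for $|\xi|<\lambda_1$. This gives

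$$
\int_{\mathbb R}|\xi|^{2\alpha}\|G(i\xi)x\|^2d\xi\le C\|x\|^2+C\sum_{k\ge0}(k+1)^{-a}\|D_kx\|^2. \tag{18}
$$

**Step 4. Sufficiency.** Conditions (10) and (12) are unaffected by passing to an equivalent norm. For (ii) we may thus take $M=1$ and $a=0$. Then (18) and Lemma 6 give (12) with $\eta=0$.

For (iii), choose $M>\kappa$ and $q\in(2,\infty)$ such that

$$
\frac2\pi\arccos\frac1M<1-\frac2q<a.
$$

By Hölder's inequality and Lemma 6, the sum in (18) is at most

$$
\Big(\sum_k(k+1)^{-a/(1-2/q)}\Big)^{1-2/q}\Big(\sum_k\|D_kx\|^q\Big)^{2/q}\le C\|x\|^2.
$$

In both cases Lemma 11 gives solvability.

**Step 5. The counterexample.** We use the weighted trigonometric system of Babenko (1948). Conditional bases are a standard source of semigroup counterexamples; see Baillon and Clément (1991) and Zwart et al. (2003). Here we couple such a basis weakly to a family of rotations, which lets us control $\kappa$.

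Fix $\kappa\ge1$ and $a=\frac2\pi\arccos\frac1\kappa\in[0,1)$. For $n\ge1$ put

$$
\xi_n=\exp(\alpha^{-n}),\qquad\mu_n=n^a\xi_n^{2\alpha}.
$$

Then $\xi_{n+1}>4\xi_n$, $\mu_1=e^2$, $\mu_{n+1}\ge\xi_n^2$, and $\mu_n\le\xi_n$ for large $n$. Take $b\in(a,\frac{1+a}2]$, $\varepsilon\in(0,1]$ and a large integer $N$. The constants below do not depend on these three parameters.

*The space.* Let $E$ be the space of real vectors $c=(c_n)_{N<n\le2N}$, with

$$
\|c\|_E^2=\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_nc_ne^{int}\Big|^2|1-e^{it}|^b\,dt.
$$

The coordinate vectors have norm at most $2$. Since $|1-e^{it}|^{-b}$ is integrable, the Cauchy–Schwarz inequality gives $|c_n|\le C\|c\|_E$. The bound $|\sum_ne^{int}|\le\min(N,\pi/|t|)$ shows that $\mathbf 1=(1,\dots,1)$ satisfies

$$
\|\mathbf 1\|_E^2\le CN^{1-b}. \tag{19}
$$

The partial sum projections of $E$ have norm at most $1/\cos\theta$, where $\theta=\pi b/2$. We recall the argument of Helson and Szegő (1960). The function $h=(1-e^{it})^b$ has no negative frequencies, and $|\arg h|\le\theta$. Hence $\big||h|-h\cos\theta\big|\le|h|\sin\theta$. If $\phi$ has frequencies $\le k$ and $\psi$ has frequencies $>k$, then $\int\psi\bar\phi h\,dt=0$. It follows that $|\langle\psi,\phi\rangle_E|\le\sin\theta\,\|\phi\|_E\|\psi\|_E$, and so $\|\phi+\psi\|_E\ge\cos\theta\,\|\phi\|_E$.

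*The semigroup.* Let $O(s)$ be the rotation of $\mathbb R^2$ through the angle $s$, and let $v=(1,0)$. On the orthogonal sum $E\oplus(\mathbb R^2)^N$ define

$$
\big(S(t)(c,y)\big)_n=e^{-\mu_nt}\Big(c_n,\ O(\xi_nt)y_n+\varepsilon c_n\big(O(\xi_nt)v-v\big)\Big).
$$

This is a semigroup, as one sees in the coordinates $(c_n,\ y_n+\varepsilon c_nv)$.

Since $e^{-\mu_nt}$ decreases in $n$, the first component is a convex combination of partial sum projections and $0$. For the coupling term we use

$$
\sup_{t>0}\sum_{n\ge1}e^{-\mu_nt}\min(2,\xi_nt)<\infty.
$$

Indeed, the terms with $\xi_nt\le1$ add up to at most $2$, and the next term is at most $2$. For all later terms, $\mu_nt\ge\xi_{n-1}^2t\ge\xi_{n-1}$. Consequently

$$
\sup_{t\ge0}\|S(t)\|\le\frac1{\cos(\pi b/2)}+C\varepsilon. \tag{20}
$$

*The resolvent.* After complexification,

$$
S(t)=\sum_n\sum_{j=-1}^1e^{(-\mu_n+ij\xi_n)t}\,\Pi_{n,j},\qquad\|\Pi_{n,j}\|\le C.
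$$

Using this for $t\geq1$ and (20) for $t\leq1$, we get $\|S(t)\|\le Ce^{-t}$. So we may take $\omega=0$, and

$$
m(\xi)\le C\sum_{n\ge1}\sum_{j=-1}^1\frac1{|\mu_n+i(\xi-j\xi_n)|}.
$$

Let $\xi$ be large and positive. At most one $n$ satisfies $\xi/2\le\xi_n\le2\xi$. For this $n$ we have $n\asymp\log\log\xi$, so its terms are at most $1/\mu_n\le C\xi^{-2\alpha}(\log\log\xi)^{-a}$. Each remaining term is at most

$$
\min(2/\xi,\,1/\mu_n)\le(2/\xi)^{1/2+\alpha}\mu_n^{-H},
$$

and their sum is $O(\xi^{-1/2-\alpha})$. Since $1/2+\alpha>2\alpha$, estimate (11) holds uniformly in $b$, $\varepsilon$ and $N$.

*The lower bound.* Take $x=(\mathbf 1,0)$. The functions $\varepsilon e^{-\mu_nt}\sin\xi_nt$ are coordinates of $S(t)x$ along orthonormal vectors. Their Fourier transforms are

$$
\frac{\varepsilon\xi_n}{(\mu_n+i(\xi-\xi_n))(\mu_n+i(\xi+\xi_n))}.
$$

On $[\xi_n,\xi_n+\mu_n]$ the squared modulus is at least $\varepsilon^2/(20\mu_n^2)$, because $\mu_n\le\xi_n$. With (19), this gives

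$$
\int_{\mathbb R}|\xi|^{2\alpha}\|G(i\xi)x\|^2d\xi\ge\frac{\varepsilon^2}{20}\sum_{N<n\le2N}n^{-a}\ge C^{-1}\varepsilon^2N^{b-a}\|x\|^2. \tag{21}
$$

*The direct sum.* Choose $b_k\downarrow a$ and $\varepsilon_k\downarrow0$, and then $N_k$ such that $\varepsilon_k^2N_k^{b_k-a}\to\infty$. The orthogonal sum of the corresponding semigroups is a $C_0$-semigroup that satisfies (11). By (21) it violates (12) with $\eta=0$. By Lemma 11, system (1) is not solvable.

Each summand is finite-dimensional, so its norm tends to $1$ as $t\downarrow0$. Together with (20), this gives $\limsup_{t\downarrow0}\|S(t)\|\le1/\cos(\pi a/2)=\kappa$. A strict inequality would contradict (iii). This proves (iv). ∎

**Remark.** For general semigroups, the order of $m$ alone cannot decide solvability. The normal operator with eigenvalues $-k^{2\alpha}\pm ik$, $k\ge1$, has $m(\xi)\asymp|\xi|^{2H-1}$ and gives a solvable system. Its orthogonal sum with the operator of Step 5 has a resolvent of the same order and does not.

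**Proof of Theorem 10.** (i) Necessity is Lemma 11 together with (15).

Conversely, assume (15) and let $x\in X_\eta$. For each $k\ge0$, choose $y\in D(A)$ with $\|x-y\|+2^{-k}\|y\|_A\le2K(2^{-k},x)$. Since $K(2^{-k},x)\le\|x\|$, we have $\|y\|\le3\|x\|$. Use (17), and apply (8) to $x-y$ and to $A_0y$. This gives

$$
\int_{2^k\le|\xi|<2^{k+1}}|\xi|^{2\alpha}\|G(i\xi)x\|^2d\xi\le C2^{k(2\alpha-1)}\|x\|^2+C2^{2k\eta}K(2^{-k},x)^2.
$$

Summing over $k$ and using (5) gives (12).

(ii) We have

$$
\int_0^t|S(s)\sigma(t-s)|_\delta^2ds\le M^2\int_0^T|\sigma(s)|_\delta^2ds,
$$

and the right side tends to $0$ by dominated convergence. So (13) holds, and Steps 1–3 of the proof of Lemma 11 give a unique mild solution.

(iii) The obstruction is of the type found by Louis and Wexler (1983) for semigroups; see also Pierri et al. (2016). Assume $(\mathcal H.6)$, and suppose that (1) is $\eta$-solvable with $\eta<\alpha$. By (15), $m(\xi)\to0$.

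An exponentially stable semigroup on a Hilbert space with this property is norm continuous for $t>0$ (You, 1992). Writing the convolution in (6) as $\int_0^tP_1(s)S(t-s)x\,ds$, we see that $R$ is also norm continuous on $(0,T]$. This transfer is known; compare Ezzinbi et al. (2015).

Let $\mathcal A_k$ be the operator that averages a function over each of $k$ equal subintervals of $[0,T]$. Put $R_k=\mathcal A_kR(T-\cdot)$. Then $W\mathcal A_kv=\int_0^TR_k(s)Lv(s)\,ds$, so

$$
\|W-W\mathcal A_k\|^2\le\|L\|^2\int_0^T\|R(T-s)-R_k(s)\|^2ds\longrightarrow0.
$$

Surjective operators form an open set, so $W\mathcal A_k$ is onto for large $k$. By the last assertion of Lemma 3, its range lies in $D(A)$. Hence $D(A)=X$, and $A$ is bounded. ∎

## 4. Example

Let $z\in\mathbb R/2\pi\mathbb Z$ and $v\in(-1,1)$. Consider the Kolmogorov equation with memory

$$
\begin{cases}
\partial_ty=(\partial_v^2-v\partial_z)y+\displaystyle\int_0^tb(t-s)(\partial_v^2-v\partial_z)y(s)\,ds+\hat f(x(t-\tau_2))+u+\sigma(t)\dot B^H,\\[1mm]
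y(t)=x(t)+\hat g(x(t-\tau_1)),\qquad y|_{v=\pm1}=0,\qquad x|_{[-\tau,0]}=\varphi.
\end{cases}\tag{22}
$$

We assume that $b\in W^{1,1}_{\rm loc}([0,\infty))$ and $0\le\tau_1,\tau_2\le\tau$. The functions $\hat f,\hat g:\mathbb R\to\mathbb R$ are Lipschitz, and the constant of $\hat g$ is less than $1$.

Take $X=U=L^2((\mathbb R/2\pi\mathbb Z)\times(-1,1))$, $L=I$, $A=\partial_v^2-v\partial_z$ and $B(t)=b(t)A$. In Fourier series with respect to $z$, the operator $A$ is the orthogonal sum of the operators $A_k=\partial_v^2-ikv$ with Dirichlet conditions. It generates a contraction semigroup, and $(\mathcal H.1)$–$(\mathcal H.4)$ hold with $\omega=M=1$. Moreover,

$$
m(\xi)\asymp|\xi|^{-2/3}\qquad(|\xi|\ge1). \tag{23}
$$

This is a classical estimate for the complex Airy operator, and we recall the usual multiplier proof.

Let $\xi\ge1$ and $\phi=(1+i\xi-A_k)w$. The real part of $\langle\phi,w\rangle$ gives $\|w'\|^2\le\|\phi\|\|w\|$. If $|k|\le\xi/2$, the imaginary part gives $\|w\|\le2\|\phi\|/\xi$.

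If $|k|>\xi/2$, put $\delta=|k|^{-1/3}$, $v_0=-\xi/k$ and $\chi(v)=\max(-1,\min(1,(v-v_0)/\delta))$. The imaginary part of $\langle\phi,\chi w\rangle$ gives

$$
\int_{|v-v_0|\ge\delta}|w|^2\le\delta^2\|\phi\|\|w\|+\delta\|w'\|\|w\|.
$$

The integral over $|v-v_0|<\delta$ is at most $2\delta\|w\|_\infty^2\le2\delta\|w\|\|w'\|$. Hence

$$
\|w\|\le\delta^2\|\phi\|+3\delta(\|\phi\|\|w\|)^{1/2},
$$

and so $\|w\|\le11\delta^2\|\phi\|\le C\xi^{-2/3}\|\phi\|$.

For the lower bound, take $k=\lceil2\xi\rceil$ and $w(v)=\psi((v-v_0)/\delta)$, with a fixed nonzero $\psi\in C_c^\infty(-\frac12,\frac12)$. Then $\|\phi\|\le C\delta^{-2}\|w\|$. This proves (23), which shows in particular that the semigroup is not analytic.

By Theorem 9, *system (22) has a mild solution for every $\sigma$ satisfying $(\mathcal H.5)$ if and only if $H\ge1/6$*, whatever the kernel $b$. For $H<1/6$, Theorem 10(i) shows that it is $\eta$-solvable exactly when $\eta\ge1/6-H$.

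Removing either term of $A$ gives the two extreme cases.

- For pure transport, $A=-v\partial_z$ generates a unitary group. By (6), $R(t)$ is invertible with uniformly bounded inverse on some interval $[0,t_0]$ with $0<t_0\le T$. The control $t_0^{-1}R(T-s)^{-1}x$, supported in $[T-t_0,T]$, is mapped by $W$ to $x$. So $(\mathcal H.6)$ holds, and the system is $\eta$-solvable only for $\eta=1/2-H$.
- For the Dirichlet Laplacian, as in the example of Boufoussi and Mouchtabih (2018), we have $m(\xi)\le1/|\xi|$. The system is then solvable for every $H\in(0,1/2)$. By Theorem 10(iii), it does not satisfy $(\mathcal H.6)$ for any bounded $L$.
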